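\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Sharp Lower Bounds for Nonparametric Autoregression with a Stable Lipschitz Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust quadratic risk in the first order autoregression whose coefficient is a stable Lipschitz function of time. On this parameter set Arkoun, Brua and Pergamenshchikov (2018) proved sharp oracle inequalities for a sequential model selection procedure. For their class of sub-Gaussian noise densities we find the sharp asymptotic lower bound on this set, both globally and near each coefficient, and we show that one estimator attains it without knowing the Lipschitz constant. The bound is expressed through a universal concave function of the slope, defined by a variational formula and not in closed form. It is strictly below the Pinsker constant. We then prove that no rule selecting among $\exp(o(n^{1/3}))$ weighted least squares estimators based on their sequential observations attains the global bound, whatever the basis and the weights. Locally the loss of efficiency of such rules can be arbitrarily large.
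\end{abstract}

\section{Introduction}

When the coefficient of a first order autoregression is allowed to change with time, one arrives at the nonparametric model
\begin{equation}\label{model}
y_k=S(x_k)y_{k-1}+\xi_k,\qquad x_k=k/n,\qquad 1\le k\le n .
\end{equation}
Here $y_0$ is a fixed constant, $S$ is an unknown function on $[0,1]$, and the variables $\xi_k$ are i.i.d.\ with mean zero, variance one and an unknown density $p$. Any other interval reduces to $[0,1]$ by a change of variable. An estimator $\wh S_n$ is judged by the quadratic risk and by its robust version,
\[
\cR_p(\wh S_n,S)=\E_{p,S}\|\wh S_n-S\|^2,\qquad
\cR^*(\wh S_n,S)=\sup_{p\in\cP}\cR_p(\wh S_n,S),
\]
where $\|\cdot\|$ is the $L_2$ norm and $\cP$ is the sub-Gaussian family of Section~\ref{sec:cond}.

Pointwise minimax rates for this model were found in \cite{MPR}, and efficient sequential pointwise estimators were constructed in \cite{AP}. Arkoun, Brua and Pergamenshchikov \cite{ABP} used these estimators to pass to a regression scheme, in which they select one of $n^{o(1)}$ weighted least squares estimators. They proved a sharp oracle inequality on the stability set $\Theta_{\epsilon,L}$, defined by $|S|\le1-\epsilon$ and $|\dot S|\le L$. Their stated purpose was to deduce efficiency with the constant of Pinsker \cite{Pi}. In \cite{ABP2} they did so for the intersections of $\Theta_{\epsilon,L}$ with Sobolev balls of order at least two. This leaves open the set $\Theta_{\epsilon,L}$ itself, and also the order one, although the weights for that order belong to their family.

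In this paper we settle both cases, and so determine how far the method of \cite{ABP} can be improved on its own parameter set. We show that the minimax risk in a small uniform neighbourhood of $S_0\in\Theta_{\epsilon,L}$ is asymptotically $n^{-2/3}\Phi(S_0)$, where
\begin{equation}\label{Phi}
\Phi(S_0)=L^{2/3}\int_0^1\bigl(1-S_0^2(x)\bigr)^{2/3}\,
c\bigl(\dot S_0(x)/L\bigr)\,\dd x
\end{equation}
and $c$ is a universal even concave function on $[-1,1]$. On the whole set the constant is $c(0)L^{2/3}$. A single estimator attains these bounds for all $S_0$, $\epsilon$ and $L$. For the Sobolev order one we also find the sharp constant, and it is smaller than Pinsker's for every radius. Thus the lower bound of \cite{ABP2} does not extend to this order.

Next we consider any rule selecting among $\exp(o(n^{1/3}))$ linear contractions of the sequential observations. Such a rule obeys the bound \eqref{Phi} with $c$ replaced by a function $c_\lin$, and
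\[
c_\lin(s)>c(s),\qquad c(s)\asymp(1-|s|)^{2/3},\qquad
c_\lin(s)\asymp(1-|s|)^{1/3}\qquad(|s|<1).
\]
So the procedure of \cite{ABP}, although optimal in the sense of oracle inequalities, is not asymptotically minimax on $\Theta_{\epsilon,L}$ for any choice of the basis and the weights. Near suitable coefficients it loses an arbitrarily large factor.

We have no closed form for $c$. It is defined as a limit of finite horizon problems, and we prove only that $0.18<c(0)<0.424$. The efficient estimator serves to show that the bound is sharp, and is not meant for computation.

To our knowledge, the existence of a sharp constant for the quadratic risk on a Lipschitz ball has not been shown before, even in white noise. For the uniform norm the constant is due to Korostelev \cite{Ko}. For the quadratic risk the closest results concern sets described by orthogonal coefficients: hyperrectangles \cite{DLM} and Besov bodies \cite{DJ}, with exact adaptation in \cite{Zh05}. There the problem splits into scalar problems, and linear methods can fail to be minimax. A Lipschitz ball has no such description, so we split it in time. Rescaling and cutting into blocks were used by Low \cite{Low} to obtain rates. To obtain a constant one must also show that knowing the function at the ends of a long block does not help. We do this by duplicating the Gaussian observations and aggregating estimators, a device taken from Nemirovski \cite{Ne}. The exponent $2/3$ in the behaviour of $c$ comes from isotonic regression \cite{Zh02}. The lower bound for $c_\lin$ exploits the known weakness of linear methods on spatially inhomogeneous signals \cite{DJ,Ne}.

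The conditions are listed in Section~\ref{sec:cond}. Section~\ref{sec:wn} introduces the limit model and the function $c$. Section~\ref{sec:proc} describes the estimators, and Section~\ref{sec:main} states the main results. Section~\ref{sec:prop} studies the limit model, and Section~\ref{sec:proofs} proves the main results. Auxiliary tools are collected in the Appendix.

\section{Main conditions}\label{sec:cond}

Following \cite{ABP}, we denote by $\cP$ the set of densities under which
\[
\E\xi_1=0,\qquad \E\xi_1^2=1,\qquad
\E\xi_1^{2k}\le\varsigma^k(2k-1)!!\quad\text{for all }k\ge1 .
\]
We assume that $1\le\varsigma\le n^{1/7}$ for large $n$. This is weaker than the condition $\varsigma=n^{o(1)}$ of \cite{ABP}. The standard Gaussian density $p_0$ lies in $\cP$.

For $0<\epsilon<1$ and $L>0$ the stability set is
\[
\Theta_{\epsilon,L}=\{S\in C^1[0,1]:\ |S|_*\le1-\epsilon,\ |\dot S|_*\le L\},
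\]
where $|\cdot|_*$ is the uniform norm. For $\rho>0$ and $r>0$ we consider its subsets
\begin{align*}
U_\rho(S_0)&=\{S\in\Theta_{\epsilon,L}:\ |S-S_0|_*\le\rho\},\\
W_r&=\{S\in\Theta_{\epsilon,L}:\ \|S\|^2+\|\dot S\|^2\le r\}.
\end{align*}
Note that $W_r=\Theta_{\epsilon,L}$ for $r\ge L^2+1$. With the additional condition $S(0)=S(1)$, the set $W_r$ is the Sobolev class of \cite{ABP2} taken with order one. All our results on $W_r$ hold with or without this condition.

The letter $C$ denotes positive constants which do not depend on $n$ and may change from line to line.

\section{Passage to a white noise model}\label{sec:wn}

On intervals of length of order $n^{-1/3}$ the model \eqref{model} behaves, after rescaling, like
\begin{equation}\label{wn}
\dd Z_t=f(t)\,\dd t+\dd w_t,\qquad 0\le t\le T,
\end{equation}
where $w$ is a standard Brownian motion. Put $\mathcal D=\{(s,v):|s|\le1,\ v\ge s^2\}$. For $(s,v)\in\mathcal D$ let $\cL_T(s,v)$ be the set of $1$-Lipschitz functions on $[0,T]$ such that
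\[
f(0)=0,\qquad f(T)=sT,\qquad \|\dot f\|^2\le vT .
\]
The last condition is automatic for $v\ge1$.

For a prior $\mu$ with finite support, $B(\mu)$ denotes the Bayes quadratic risk in \eqref{wn}, and $B_\lin(\mu)$ denotes the smallest average risk of an affine estimator. If $\mu$ has covariance operator $K$, then the best affine estimator has linear part $K(I+K)^{-1}$, and
\begin{equation}\label{Blin}
B_\lin(\mu)=\tr K(I+K)^{-1}.
\end{equation}
Let $R_T(s,v)$ and $R_T^\lin(s,v)$ be the suprema of $B(\mu)$ and $B_\lin(\mu)$ over such priors on $\cL_T(s,v)$. We set
\begin{equation}\label{defc}
c(s,v)=\sup_{T>0}\frac{R_T(s,v)}{T},\qquad
c_\lin(s,v)=\sup_{T>0}\frac{R^\lin_T(s,v)}{T},
\end{equation}
and we write $c(s)=c(s,1)$ and $c_\lin(s)=c_\lin(s,1)$. The Pinsker constant of order one is
\[
c_{\mathrm P}=\bigl(3/(4\pi^2)\bigr)^{1/3}=0.4235\ldots
\]

\begin{proposition}\label{pr:basic}
The suprema in \eqref{defc} are limits as $T\to\infty$. On $\mathcal D$ the functions $c$ and $c_\lin$ are continuous, concave, even in $s$ and nondecreasing in $v$, and
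\begin{equation}\label{pinsker}
c(s,v)\le c_\lin(s,v)\le c_{\mathrm P}\bigl(\min(v,1)-s^2\bigr)^{1/3}.
\end{equation}
\end{proposition}

\begin{proposition}\label{pr:gap}
If $|s|<1$ and $v>s^2$, then $0<c(s,v)<c_\lin(s,v)$.
\end{proposition}

\begin{proposition}\label{pr:edge}
There is an absolute constant $C$ such that, for $|s|\le1$,
\[
0.187\,(1-|s|)^{2/3}\le c(s)\le C(1-|s|)^{2/3},\qquad
c_\lin(s)\ge3^{-4/3}(1-|s|)^{1/3}.
\]
\end{proposition}

We shall use the following scaling rule. Suppose that the noise in \eqref{wn} is $\sigma\,\dd w_t$ and that the drift ranges over $a+\ell\,\cL_T(s,v)$, where $a$ and $\ell>0$ are known. Writing the drift as $a+\ell hf(t/h)$ with $h=(\sigma/\ell)^{2/3}$, we return to \eqref{wn} on $[0,T/h]$. So the supremum of the Bayes risks equals
\begin{equation}\label{scale}
\sigma^2R_{T/h}(s,v)\le T\sigma^{4/3}\ell^{2/3}c(s,v).
\end{equation}

In the definition of $c$ the end values of $f$ are known. The next proposition shows that the same accuracy can be reached on a long block without knowing the end values or the Lipschitz constant, and from finitely many observations.

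\begin{proposition}\label{pr:rule}
For any $\delta>0$ and $\ell^*\ge1$ there are integers $T,N$ and a bounded continuous map $\psi:\mathbb R^N\to L_2[0,T]$ with the following properties. The value of $\psi$ does not change when one constant is added to all coordinates. Let $f$ be $\ell$-Lipschitz on $[0,T]$ with $0<\ell\le\ell^*$. Let $X_1,\dots,X_N$ be independent Gaussian variables of variance $N/T$ whose means are the averages of $f$ over the $N$ equal subintervals of $[0,T]$, and let $\bar X$ be their arithmetic mean. Then
\[
\E\|\bar X+\psi(X)-f\|^2\le T\bigl(\ell^{2/3}c(s,v)+\delta\bigr),
\]
where $s=(f(T)-f(0))/(\ell T)$ and $v=\|\dot f\|^2/(\ell^2T)$.
\end{proposition}

\section{Estimation procedures}\label{sec:proc}

\subsection{Sequential model selection}

Put $d=[\sqrt n]$, $z_l=l/d$, $D_l=(z_{l-1},z_l]$ and $\cF_k=\sigma(\xi_1,\dots,\xi_k)$. In \cite[Section 3]{ABP} truncated sequential estimators $Y_l$ of $S(z_l)$, $1\le l\le d$, are constructed on disjoint windows and set to zero outside an event $\Gamma$. We need only the following properties, for $p=p_0$ and large $n$. They hold uniformly in $S\in\Theta_{\epsilon,L}$.

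\begin{itemize}
\item[(R1)] On $\Gamma$ one has $Y_l=S(z_l)+\eta_l+\varpi_l$. Moreover, $\P(\Gamma^c)\to0$ and $\max_l\E\one_\Gamma\varpi_l^2\le n^{-1+o(1)}$.
\item[(R2)] There are nonrandom integers $\iota_1<\dots<\iota_{d+1}=n$ such that
$\eta_l=\sum_{\iota_l<k\le\iota_{l+1}}t_{l,k}\xi_k$. Each $t_{l,k}$ is $\cF_{k-1}$-measurable, and $\sigma_l^2=\sum_kt_{l,k}^2$ is positive and $\cF_{\iota_l}$-measurable.
\item[(R3)] One has $\max_l\sigma_l^2\le Cd/n$, and $\max_{l<d}|n\sigma_l^2/d-1+S^2(z_l)|\to0$ in probability.
\end{itemize}

Property (R1) is given by Propositions 3.2 and 3.3 of \cite{ABP} and the bound preceding the latter. Property (R2) is the representation in the proof of Lemma A.2 there. Property (R3) follows from Proposition 3.1 there and the formula for the threshold $H_l=\sigma_l^{-2}$. The index $d$ is excluded because the last window is half as long as the others.

We identify $Y$ with the step function $\sum_lY_l\one_{D_l}$. Let $\cA_n$ be a nonrandom finite set of linear operators on the space of such step functions, each of $L_2$ operator norm at most one. A \emph{selection procedure} is an estimator
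\begin{equation}\label{sel}
\wh S_n=\wh A\,Y,\qquad \wh A\in\cA_n,
\end{equation}
where $\wh A$ is an arbitrary measurable function of $y_1,\dots,y_n$. The procedure of \cite{ABP} has this form. Its operators are diagonal in an orthonormal basis with weights in $[0,1]$, and their number is $n^{o(1)}$.

\subsection{The block estimator}

Take $T,N,\psi$ from Proposition~\ref{pr:rule}. Put $Q=\lceil n^{1/3}/T\rceil$ and $h=1/(QT)$, so that $nh^3\to1$. Divide $(0,1]$ into the cells $I_i=(t_i,t_i+Th]$, where $t_i=(i-1)/Q$, and divide each cell into $N$ equal intervals $I_{i,j}$. Let $\theta_{i,j}$ be the projection onto $[-1,1]$ of the least squares estimator
\begin{equation}\label{ls}
\sum_{x_k\in I_{i,j}}y_{k-1}y_k\Big/\sum_{x_k\in I_{i,j}}y_{k-1}^2
\qquad(0/0=0).
\end{equation}
Write $\theta_i=(\theta_{i,1},\dots,\theta_{i,N})$, let $\bar\theta_i$ be the mean of these coordinates, and put $\wh\sigma_i^2=\max(1-\bar\theta_i^2,1/n)$. We define
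\begin{equation}\label{block}
S_n^*(t_i+hu)=\bar\theta_i+h\wh\sigma_i\,
\psi\Bigl(\frac{\theta_i}{h\wh\sigma_i}\Bigr)(u),\qquad 0<u\le T .
\end{equation}

\section{Main results}\label{sec:main}

Let $\Phi$ be given by \eqref{Phi}, and let $\Phi_\lin$ be the same functional with $c_\lin$ in place of $c$. We begin with the lower bound for all estimators.

\begin{theorem}\label{th:low}
For any $S_0\in\Theta_{\epsilon,L}$, $\rho>0$ and $r>0$,
\begin{align*}
\liminf_{n\to\infty}n^{2/3}\inf_{\wh S_n}\sup_{S\in U_\rho(S_0)}\cR^*(\wh S_n,S)&\ge\Phi(S_0),\\
\liminf_{n\to\infty}n^{2/3}\inf_{\wh S_n}\sup_{S\in W_r}\cR^*(\wh S_n,S)&\ge L^{2/3}c(0,r/L^2),
\end{align*}
where the infima are over all estimators.
\end{theorem}

Both bounds are sharp.

\begin{theorem}\label{th:up}
There are sequences $\delta_n\to0$ and $\ell_n^*\to\infty$ such that the estimator \eqref{block} with these parameters satisfies, for all $\epsilon$, $L$, $S_0\in\Theta_{\epsilon,L}$ and $r>0$,
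\begin{align*}
\lim_{\rho\to0}\limsup_{n\to\infty}n^{2/3}\sup_{S\in U_\rho(S_0)}\cR^*(S_n^*,S)&=\Phi(S_0),\\
\lim_{n\to\infty}n^{2/3}\sup_{S\in W_r}\cR^*(S_n^*,S)&=L^{2/3}c(0,r/L^2).
\end{align*}
In particular, the minimax robust risk on $\Theta_{\epsilon,L}$ is $(c(0)+o(1))(L/n)^{2/3}$.
\end{theorem}

For selection procedures the lower bounds are larger.

\begin{theorem}\label{th:sel}
Assume that $\ln\operatorname{card}\cA_n=o(n^{1/3})$. Then any procedure \eqref{sel} satisfies, for any $S_0\in\Theta_{\epsilon,L}$, $\rho>0$ and $r>0$,
\begin{align*}
\liminf_{n\to\infty}n^{2/3}\sup_{S\in U_\rho(S_0)}\cR^*(\wh S_n,S)&\ge\Phi_\lin(S_0),\\
\liminf_{n\to\infty}n^{2/3}\sup_{S\in W_r}\cR^*(\wh S_n,S)&\ge L^{2/3}c_\lin(0,r/L^2).
\end{align*}
\end{theorem}

\begin{corollary}\label{co:sel}
Under the condition of Theorem~\ref{th:sel}, no procedure \eqref{sel} is asymptotically minimax on $\Theta_{\epsilon,L}$ or on any $W_r$. One has $\Phi_\lin(S_0)>\Phi(S_0)>0$ unless $|\dot S_0|\equiv L$. For any fixed $\epsilon$ and $L$ the ratio $\Phi_\lin(S_0)/\Phi(S_0)$ is unbounded.
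\end{corollary}

In \cite[Theorem 4.1]{ABP2} the Pinsker lower bound is proved for the orders $k\ge2$, with the risk normalized by a power of $\int_0^1(1-S^2)\,\dd x$. The corresponding statement for $k=1$ is false.

\begin{corollary}\label{co:pin}
For any $\epsilon$, $L$ and $r>0$, the estimator of Theorem~\ref{th:up} satisfies
\[
\limsup_{n\to\infty}n^{2/3}\sup_{S\in W_r}
\frac{\cR^*(S_n^*,S)}{\bigl(\int_0^1(1-S^2)\,\dd x\bigr)^{2/3}}
<c_{\mathrm P}\,r^{1/3}.
\]
\end{corollary}

\begin{remark}
For the order $k$, the least favourable perturbations in Pinsker's theorem have slopes of order $n^{-(k-1)/(2k+1)}$. For $k\ge2$ they do not feel the condition $|\dot S|\le L$. For $k=1$ their slopes are Gaussian variables of order one, and the condition changes the answer.
\end{remark}

\section{Properties of the white noise model \eqref{wn}}\label{sec:prop}

\subsection{Proof of Proposition \ref{pr:basic}}

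Let $\mu_i$ be priors on $\cL_{T_i}(s_i,v_i)$, $i=1,2$. Draw $f_1$ and $f_2$ independently, and continue $f_1$ after time $T_1$ by $s_1T_1+f_2(t-T_1)$. The resulting function lies in $\cL_{T_1+T_2}(s,v)$, where $(s,v)$ is the mean of the points $(s_i,v_i)$ with weights proportional to $T_i$. The value at $T_1$ is nonrandom, so the two estimation problems are independent and their Bayes risks add. Therefore
\begin{equation}\label{super}
R_{T_1+T_2}(s,v)\ge R_{T_1}(s_1,v_1)+R_{T_2}(s_2,v_2).
\end{equation}
By \eqref{Blin} the same holds for $R^\lin$.

For fixed $(s,v)$ this gives $R_T\ge[T/T_0]R_{T_0}$ for every $T_0$, so the suprema are limits. Taking $T_1=\alpha T$, $T_2=(1-\alpha)T$ and $T\to\infty$ in \eqref{super}, we obtain concavity. Evenness and monotonicity are clear.

Put $u=\min(v,1)-s^2$. If $u=0$, the class consists of one function. Let $u>0$. The function $f(t)-st$ vanishes at $0$ and $T$, so its coefficients $a_j$ in the sine basis satisfy $\sum_{j\ge1}(\pi j/T)^2a_j^2\le uT$. Estimate them with Pinsker's weights $(1-\pi j/(\omega T))_+$. The squared bias is at most $uT/\omega^2$ and the variance is at most $\omega T/(3\pi)$. The choice $\omega=(6\pi u)^{1/3}$ gives \eqref{pinsker}.

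Finally, concavity implies continuity inside $\mathcal D$. Continuity on the boundary, where $u=0$, follows from \eqref{pinsker}. \qed

\subsection{Proof of Proposition \ref{pr:gap}}

The class $\cL_1(s,v)$ contains two different functions, so $c(s,v)>0$. For the strict inequality we use the fact that a posterior mean is $1$-Lipschitz, whereas an affine estimator contains Gaussian noise.

Put $b=8/c(s,v)$ and $q=\lceil b^{3/2}\rceil$, and fix $0<\delta<c(s,v)/2$. Choose an integer $m$ and a prior $\mu$ on $\cL_T(s,v)$, with $T=mb$, such that $B(\mu)\ge(c(s,v)-\delta)T$. Then the operator $A=K(I+K)^{-1}$ satisfies
\[
\tr A=B_\lin(\mu)\ge B(\mu)\ge4m .
\]
Divide $[0,T]$ into $m$ blocks of length $b$, and let $(e_{i,j})_{j\ge0}$ be the orthonormal cosine basis of the $i$th block. Every $1$-Lipschitz function $f$ satisfies $\sum_j(\pi j/b)^2\langle f,e_{i,j}\rangle^2\le b$. Hence
\begin{equation}\label{coef}
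|\langle f,e_{i,j}\rangle|\le q\quad(j\ge1),\qquad
\sum_{j>q}\langle f,e_{i,j}\rangle^2\le1 .
\end{equation}
Since $A\le I$, the indices $j=0$ contribute at most $m$ to $\tr A$. Since $A\le K$, the indices $j>q$ also contribute at most $m$. Thus
\[
\sum_{i=1}^m\sum_{j=1}^q\|Ae_{i,j}\|\ge2m .
\]

Let $\wh f$ be the best affine estimator and $f^*$ the posterior mean, which satisfies \eqref{coef}. Given $f$, the variable $\langle\wh f,e_{i,j}\rangle$ is Gaussian with standard deviation $\|Ae_{i,j}\|$. Put $G(x)=\E(x|\zeta|-q)_+^2$, where $\zeta$ is standard Gaussian. This function is convex, increasing and positive for $x>0$. The function $z\mapsto(|z|-q)_+^2$ is even and convex, so its Gaussian expectation is smallest when the mean is zero. Using this and Jensen's inequality, we get
\begin{align*}
B_\lin(\mu)-B(\mu)=\E\|\wh f-f^*\|^2
&\ge\sum_{i=1}^m\sum_{j=1}^q\E\bigl(|\langle\wh f,e_{i,j}\rangle|-q\bigr)_+^2\\
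&\ge\sum_{i=1}^m\sum_{j=1}^qG(\|Ae_{i,j}\|)\ge mq\,G(2/q).
\end{align*}
Dividing by $T$ and letting $\delta\to0$ gives $c_\lin(s,v)\ge c(s,v)+qG(2/q)/b$. \qed

\subsection{Proof of Proposition \ref{pr:edge}}

We may assume that $0\le s<1$. The tent $\tau_b(t)=\min(t,b-t)$ on $[0,b]$ has $\|\tau_b\|^2=b^3/12$.

\emph{Lower bound for $c$.} For $b=12^{1/3}$ the uniform prior on $\{\pm\tau_b\}$ has Bayes risk $e^{-1/2}\E(1/\cosh\zeta)$. Since $\cosh x\le e^{x^2/2}$, this is at least $(2e)^{-1/2}$. So $c(0)\ge(2e)^{-1/2}12^{-1/3}>0.187$. The class $\cL_T(s,1)$ contains $st+(1-s)\cL_T(0,1)$, and the scaling rule gives $c(s)\ge(1-s)^{2/3}c(0)$.

\emph{Upper bound for $c$.} For $f\in\cL_T(s,1)$ the function $t-f(t)$ is nondecreasing and $2$-Lipschitz, and its total increment is $(1-s)T$. Let $T$ be an integer. The averages of this function over $T^2$ equal intervals are observed with independent errors of variance $T$. By Proposition~\ref{pr:iso}, the step function given by isotonic regression has risk at most $CT(1-s)^{2/3}+C\ln(eT)$. Divide by $T$ and let $T\to\infty$.

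\emph{Lower bound for $c_\lin$.} Take a large integer $m$, and put $j=\lceil(1-s)m\rceil-1$, $b=(24m/j)^{1/3}$ and $T=mb$. Among the $m$ blocks of length $b$ choose $j$ uniformly at random. On each chosen block let $\dot f$ be the derivative of the translated tent, multiplied by an independent random sign. On the other blocks put $\dot f=sm/(m-j)\le1$. With $f(0)=0$ this defines a prior on $\cL_T(s,1)$.

Conditioning on the chosen blocks shows that $K\ge(j/m)\sum_i\tau^{(i)}\otimes\tau^{(i)}$, where $\tau^{(i)}$ is the tent on the $i$th block. So $K$ has $m$ eigenvalues not smaller than $jb^3/(12m)=2$. By \eqref{Blin},
\[
c_\lin(s)\ge\frac{2}{3b}=3^{-4/3}(j/m)^{1/3}.
\]
It remains to let $m\to\infty$. \qed

\subsection{Proof of Proposition \ref{pr:rule}}

Fix $0<\alpha<1$. Let $T$ be a large integer, $N=T^5$ and $\Delta=T^{-5}$. In this proof the constants depend only on $\ell^*$ and $\alpha$, and $o(1)$ refers to $T\to\infty$, uniformly in $\ell$ and $f$. Let $\bar f$ be the mean of $f$ on $[0,T]$, let $f^0=f-\bar f$, and let $g$ be the step function formed by the $N$ averages of $f^0$. Then $|f^0|\le\ell^*T$ and $\|g-f^0\|\le CT^{-7/2}$.

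\emph{Step 1: two independent observations.} Add one independent $\mathcal N(0,1/T)$ variable to all the differences $X_j-\bar X$. This gives independent Gaussian variables of variance $N/T$ whose means are the values of $g$. With independent Brownian bridges we complete them to a process $Z$ of the form \eqref{wn} with drift $g$. For a further independent Brownian motion $w'$ put
\[
Z'=Z+\alpha w',\qquad Z''=Z-\alpha^{-1}w'.
\]
These processes are independent and have drift $g$. Their noise variances are $1+\alpha^2$ and $1+\alpha^{-2}$.

\emph{Step 2: the candidates.} Let $\mathcal G$ be the set of $\kappa=(a,u,\lambda,\omega)\in(\Delta\mathbb Z)^4$ such that
\[
|a|\le\ell^*T+1,\qquad 0<\lambda,\omega\le\ell^*+1,\qquad |u|\le\min(\lambda,\omega).
\]
It has at most $CT^{21}$ elements. For $\kappa\in\mathcal G$ put
\[
\mathcal C_\kappa=a+\lambda\,\cL_T(u/\lambda,\omega^2/\lambda^2),\qquad
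F(u,\lambda,\omega)=\lambda^{2/3}c(u/\lambda,\omega^2/\lambda^2).
\]
By Proposition~\ref{pr:basic}, $F$ extends continuously by zero to $\lambda=0$, so it is uniformly continuous on bounded sets. All the classes $\mathcal C_\kappa$ and all possible functions $g$ lie in one ball $\mathcal B\subset L_2[0,T]$ of radius $CT^{3/2}$.

Choose a finite $\Delta$-net in the compact set $\mathcal C_\kappa$. For a finite parameter set the minimax risk equals the largest Bayes risk. So by \eqref{scale} there is an estimator $g_\kappa=g_\kappa(Z')$ with values in $\mathcal B$ whose risk on the net is at most $(1+\alpha^2)TF(u,\lambda,\omega)+1$.

The total variation distance between the laws of $Z'$ under two drifts does not exceed the $L_2$ distance between the drifts. Therefore the risk of $g_\kappa$ is a $CT^3$-Lipschitz function of the drift on $\mathcal B$.

For the true function choose $\kappa\in\mathcal G$ such that $|a-f^0(0)|\le\Delta$, $|u-\ell s|\le\Delta$, and both $\lambda-\ell$ and $\omega-\ell\sqrt v$ lie in $[\Delta,2\Delta]$. Then the function $f^0(t)+a-f^0(0)+(u-\ell s)t$ belongs to $\mathcal C_\kappa$. So $g$ is within $CT^{-7/2}$ of the net, and
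\begin{equation}\label{good}
\E\|g_\kappa-g\|^2\le T\bigl((1+\alpha^2)\ell^{2/3}c(s,v)+o(1)\bigr).
\end{equation}

\emph{Step 3: the choice of a candidate.} Let $\wh\kappa$ minimize $\|g_{\kappa'}\|^2-2\int g_{\kappa'}\,\dd Z''$ over $\kappa'\in\mathcal G$. Then
\[
\|g_{\wh\kappa}-g\|^2-\|g_\kappa-g\|^2
\le C\zeta^*\|g_{\wh\kappa}-g_\kappa\|
\le C\zeta^*\bigl(\|g_{\wh\kappa}-g\|+\|g_\kappa-g\|\bigr).
\]
Here $\zeta^*$ is, given $Z'$, the largest modulus of at most $\operatorname{card}\mathcal G$ standard Gaussian variables. So $\|g_{\wh\kappa}-g\|\le\|g_\kappa-g\|+C\zeta^*$, and $\E(\zeta^*)^2\le C\ln T$.

Define $\psi(X)$ by integrating $g_{\wh\kappa}$ over the auxiliary randomness. It takes values in $\mathcal B$ and depends only on the vector $(X_j-\bar X)_j$. Since $T\E(\bar X-\bar f)^2=1$, the inequalities of Jensen and Minkowski and the bound \eqref{good} give
\[
\E\|\bar X+\psi(X)-f\|^2\le T\bigl((1+\alpha^2)\ell^{2/3}c(s,v)+o(1)\bigr).
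\]
Choosing first $\alpha$ small and then $T$ large, we obtain the required bound with $\delta/2$ in place of $\delta$.

It remains to make $\psi$ continuous. The possible means of $(X_j-\bar X)_j$ form a bounded set. So the densities of this vector on the hyperplane $\sum_jx_j=0$ have a common integrable majorant. Bounded continuous maps are dense in $L_2$ of the corresponding finite measure, and a close enough approximation of $\psi$ changes all the risks by less than $\delta T/2$. \qed

\section{Proofs}\label{sec:proofs}

\subsection{Construction of the prior}\label{sec:prior}

Both lower bounds use $p=p_0$ and the following prior. Let $J_1,\dots,J_M$ be the partition of $[0,1]$ into equal intervals. Let $S_1$ be continuous, linear on each $J_j$ with slope $Ls_j$, and such that $|S_1|_*<1-\epsilon$. We use two choices.

\begin{itemize}
\item For $U_\rho(S_0)$, the function $S_1$ interpolates $(1-1/M)S_0$ at the points $j/M$, and $v=1$. Here $M$ is so large that $|S_1-S_0|_*<\rho$.
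\item For $W_r$ we take $M=1$, $S_1=0$ and $0<v<r/L^2$.
\end{itemize}

Fix $T$ and finitely supported priors $\mu_j$ on $\cL_T(s_j,v)$, and put
\[
\gamma_j=\min_{J_j}(1-S_1^2),\qquad h_j=\Bigl(\frac{\gamma_j}{L^2n}\Bigr)^{1/3}.
\]
Place $[1/(MTh_j)]-1$ disjoint cells of length $Th_j$ in $J_j$, away from its end points. On a cell $(t,t+Th_j]$ put
\[
S(t+h_ju)=S_1(t)+Lh_jf(u),
\]
where $f$ is drawn from $\mu_j$ independently for each cell. Outside the cells put $S=S_1$.

Every realization $S$ is $L$-Lipschitz, and $|S-S_1|_*\le Cn^{-1/3}$. In the second case $\|\dot S\|^2\le L^2v<r$, and $S$ vanishes near $0$ and $1$. Extending $S$ by constants and mollifying does not increase $|S|_*$, the Lipschitz constant or $\|\dot S\|$. So for large $n$ every realization is a uniform limit of functions from $U_\rho(S_0)$, respectively from $W_r$.

Put
\[
\Sigma=\frac{L^{2/3}}{M}\sum_{j=1}^M\gamma_j^{2/3}\frac{B(\mu_j)}{T},
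\]
and define $\Sigma_\lin$ in the same way through $B_\lin$. The sum of $L^2h_j^3B(\mu_j)$ over all cells equals $(\Sigma+o(1))n^{-2/3}$, and similarly for $\Sigma_\lin$.

By Proposition~\ref{pr:basic} we can choose $T$ and the priors so that $B(\mu_j)/T$ is arbitrarily close to $c(s_j,v)$ for all $j$. The same is true for $B_\lin$ and $c_\lin$. Now let $M\to\infty$ in the first case and $v\to r/L^2$ in the second. Since $c$, $c_\lin$ and $\dot S_0$ are continuous, $\Sigma$ and $\Sigma_\lin$ approach the right-hand sides in Theorems~\ref{th:low} and~\ref{th:sel}. It therefore suffices to prove those theorems with the right-hand sides $\Sigma$ and $\Sigma_\lin$.

\subsection{Proof of Theorem \ref{th:low}}

By Fatou's lemma, $\cR_{p_0}(\wh S_n,S)$ is lower semicontinuous in $S$ for the uniform norm. So the supremum of the robust risk is at least the Bayes risk for the prior above. This Bayes risk is at least the sum of the Bayes risks on the cells, and the risk on one cell can only decrease if $S$ is revealed outside it.

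Consider a cell $(t,t+Th_j]$ and fix $S$ outside it. Let $\P_f$ be the law of the observations when the cell carries $f$, and let $\P_0$ be the law when $S=S_1$ on the cell. Put $g_f(u)=f(u)-s_ju$ and $u_k=(x_k-t)/h_j$. Under $\P_0$ the likelihood ratio is
\[
\Lambda_f=\exp\Bigl(Lh_j\sum g_f(u_k)y_{k-1}\xi_k
-\frac{L^2h_j^2}{2}\sum g_f^2(u_k)y_{k-1}^2\Bigr),
\]
where the sums are over the cell. The Bayes risk on the cell equals $L^2h_j^3\E_0\phi(\Lambda)$, where
\[
\phi(\Lambda)=\min_{g\in L_2[0,T]}\sum_f\mu_j(f)\Lambda_f\|g-f\|^2
\]
is a nonnegative continuous function of finitely many positive variables.

Take any sequence of cells in $J_j$ and of outside values, and pass to a subsequence along which $S_1(t)\to\theta$. Since $L^2h_j^3n=\gamma_j$, Lemma~\ref{le:ar} shows that $(\Lambda_f)_f$ converges in distribution to
\[
\Bigl(\exp\Bigl(\beta\int_0^Tg_f\,\dd w-\frac{\beta^2}{2}\|g_f\|^2\Bigr)\Bigr)_f,
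\qquad \beta^2=\frac{\gamma_j}{1-\theta^2}\le1 .
\]
These are the likelihood ratios of the model \eqref{wn} with noise level $1/\beta\ge1$. The Bayes risk in that model is at least $B(\mu_j)$. By Fatou's lemma, $\liminf\E_0\phi(\Lambda)\ge B(\mu_j)$.

Since the sequence was arbitrary, this bound is uniform over the cells and the outside values. Summing over the cells gives the lower bound $(\Sigma+o(1))n^{-2/3}$. \qed

\subsection{Proof of Theorem \ref{th:up}}

For $S\in\Theta_{\epsilon,L}$ and the cells $I_i$ of the estimator \eqref{block} put
\[
\gamma_i=1-S^2(t_i),\qquad
s_i=\frac QL\int_{I_i}\dot S\,\dd x,\qquad
v_i=\frac{Q}{L^2}\int_{I_i}\dot S^2\,\dd x .
\]
First fix an integer $m\ge2$, and use $\delta=1/m$ and $\ell^*=m^2$. We claim that
\begin{equation}\label{cell}
\limsup_{n\to\infty}\ \sup\Bigl(n^{2/3}Q\,\E_{p,S}\int_{I_i}(S_n^*-S)^2\,\dd x
-(L\gamma_i)^{2/3}c(s_i,v_i)\Bigr)\le\frac1m .
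\end{equation}
The supremum is over $L\in[1/m,m]$, $S\in\Theta_{1/m,L}$, all $i$, and all $p\in\cP$ with $\varsigma=n^{1/7}$.

Take any sequence of these parameters. Along a subsequence, $L$, $S(t_i)$, $s_i$ and $v_i$ converge to some $L_\infty$, $\theta$, $s$ and $v$. By the Arzel\`a--Ascoli theorem we may also assume that
\[
f_n(u)=\bigl(S(t_i+hu)-S(t_i)\bigr)/h
\]
converges uniformly on $[0,T]$ to an $L_\infty$-Lipschitz function $f$. Then $f(0)=0$ and $f(T)=L_\infty sT$, and by weak lower semicontinuity $\|\dot f\|^2\le L_\infty^2vT$. Put $\sigma^2=1-\theta^2\ge1/m$.

Subtracting $S(t_i)$ from the ratio \eqref{ls} and dividing by $h$, we obtain
\[
\frac{\sum f_n(u_k)y_{k-1}^2}{\sum y_{k-1}^2}
+\frac{\sum y_{k-1}\xi_k}{h\sum y_{k-1}^2},\qquad u_k=\frac{x_k-t_i}{h}.
\]
Recall that $nh^3\to1$. By Lemma~\ref{le:ar} these $N$ variables converge jointly to independent Gaussian variables of variance $\sigma^2N/T$, whose means are the averages of $f$. In particular, the projection onto $[-1,1]$ is inactive with probability tending to one, and $\wh\sigma_i\to\sigma$ in probability. By the continuity and the invariance of $\psi$,
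\[
h^{-3}\int_{I_i}(S_n^*-S)^2\,\dd x\ \Longrightarrow\
\sigma^2\|\bar X+\psi(X)-f/\sigma\|^2,
\]
where $X$ is the vector of Proposition~\ref{pr:rule} for the function $f/\sigma$.

The left-hand side is at most $C+Ch^{-2}(\bar\theta_i-S(t_i))^2$. By \eqref{fourth} it is uniformly integrable, so the expectations converge. Apply Proposition~\ref{pr:rule} with $\ell=L_\infty/\sigma\le m^2$. Since $c$ is nondecreasing in $v$, the limit of the expectations is at most
\[
T\bigl((L_\infty\sigma^2)^{2/3}c(s,v)+1/m\bigr).
\]
As $n^{2/3}Qh^3\to1/T$ and $c$ is continuous, this proves \eqref{cell}.

Choose an increasing sequence $(n_m)$ such that, for $n\ge n_m$, the supremum in \eqref{cell} is at most $2/m$ and $Q\ge m$. For $n_m\le n<n_{m+1}$ put $\delta_n=1/m$ and $\ell_n^*=m^2$. Then $Q\to\infty$. For any $\epsilon$ and $L$ we have, uniformly in $S\in\Theta_{\epsilon,L}$,
\begin{equation}\label{upper}
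n^{2/3}\cR^*(S_n^*,S)\le\frac{L^{2/3}}{Q}\sum_{i=1}^Q\gamma_i^{2/3}c(s_i,v_i)+o(1).
\end{equation}

Let $S\in W_r$. Evenness and concavity give $c(s_i,v_i)\le c(0,v_i)$, and the mean of the $v_i$ is at most $r/L^2$. By Jensen's inequality the right-hand side of \eqref{upper} is at most $L^{2/3}c(0,r/L^2)+o(1)$.

Now let $S\in U_\rho(S_0)$, and let $S_Q$ be its piecewise linear interpolant at the ends of the cells. Then $|S_Q-S_0|_*\le\rho+L/Q$. Since $c(s_i,v_i)\le c(s_i)$, the right-hand side of \eqref{upper} is at most
\[
L^{2/3}\int_0^1(1-S_0^2)^{2/3}c(\dot S_Q/L)\,\dd x+C\rho+o(1).
\]
For the partition into $M$ equal intervals $J_j$, Jensen's inequality bounds the integral by
\[
\frac1M\sum_{j=1}^M\max_{J_j}(1-S_0^2)^{2/3}\
c\Bigl(\frac ML\int_{J_j}\dot S_Q\,\dd x\Bigr).
\]
The argument of $c$ differs from the one computed for $S_0$ by at most $2M(\rho/L+1/Q)$. Letting $n\to\infty$, then $\rho\to0$ and then $M\to\infty$, we obtain the upper bound $\Phi(S_0)$. Theorem~\ref{th:low} gives the reverse inequalities. \qed

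\subsection{Proof of Theorem \ref{th:sel}}

Draw $S$ from the prior of Section~\ref{sec:prior}. We may assume that $\Sigma_\lin>0$. To each realization attach a function $S'$ from $U_\rho(S_0)$, respectively from $W_r$, with $|S'-S|_*\le1/n$. Generate the observations with the coefficient $S'$ and the density $p_0$.

\emph{Step 1: reduction to Gaussian noise.} Put $\zeta_l=\eta_l/\sigma_l$, and condition on $S$. By (R2), for real $x$ the sequence
\[
\exp\Bigl(\frac{\mathrm ix}{\sigma_l}\sum_{\iota_l<k\le k'}t_{l,k}\xi_k
+\frac{x^2}{2\sigma_l^2}\sum_{\iota_l<k\le k'}t_{l,k}^2\Bigr),
\qquad \iota_l\le k'\le\iota_{l+1},
\]
is a bounded martingale. So $\zeta_l$ is standard Gaussian given $S$ and $\cF_{\iota_l}$, a property of such stopped sums noted in \cite{Kon}. Thus $\zeta_1,\dots,\zeta_d$ are i.i.d.\ and independent of $S$.

Fix $0<\delta<1/4$. Define nonrandom numbers $b_l>0$ by
\[
b_l^2=\frac{d^2}{n}\int_{D_l}(1-S_1^2)\,\dd x\le\frac dn,
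\]
and put $\beta_l=(\sigma_l/b_l-1)\one_{\{|\sigma_l/b_l-1|\le\delta\}}$ for $l<d$ and $\beta_d=0$. Set
\[
\eta^0=\sum_{l=1}^db_l\zeta_l\one_{D_l},\qquad
\eta^1=\sum_{l=1}^db_l\beta_l\zeta_l\one_{D_l}.
\]
Let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto the step functions. By (R1) and (R3), with probability tending to one,
\begin{equation}\label{dec}
Y=\Pi S+\eta^0+\eta^1+\varpi',\qquad \|\varpi'\|\le n^{-2/5}.
\end{equation}
Indeed, $\varpi'$ collects the terms $\varpi_l$, the difference between $S'(z_l)$ and $\Pi S$ on $D_l$, and $(\sigma_d-b_d)\zeta_d\one_{D_d}$. On $\Gamma$ its mean squared norm is at most $n^{-1+o(1)}$.

\emph{Step 2: one operator.} Extend each $A\in\cA_n$ to $L_2[0,1]$ as $A\Pi$, and put
\[
e_A=\|(A-I)S+A\eta^0\|,\qquad V_A=\E\|A\eta^0\|^2,\qquad
\varrho_A=\E e_A^2\ge V_A .
\]
Consider the model
\[
\dd Z_x=S(x)\,\dd x+n^{-1/2}(1-S_1^2(x))^{1/2}\,\dd w_x .
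\]
Given $S$, the step function with the values $d\int_{D_l}\dd Z$ has the same law as $\Pi S+\eta^0$. So $\varrho_A$ is the average risk of a linear estimator in this model. This risk does not increase when $1-S_1^2$ is replaced by $\gamma_j$ on $J_j$. The cells are independent, and after this replacement the best affine risk on a cell in $J_j$ is $L^2h_j^3B_\lin(\mu_j)$. Therefore, uniformly in $A$,
\begin{equation}\label{rho}
\varrho_A\ge(\Sigma_\lin+o(1))n^{-2/3}.
\end{equation}

\emph{Step 3: all operators together.} Given $S$, the variable $e_A$ is an $n^{-1/2}$-Lipschitz function of $(\zeta_l)$. Its conditional root mean square is $(\|(A-I)S\|^2+V_A)^{1/2}$, which is a convex $2$-Lipschitz function of $S$. The restrictions of $S$ to the cells are independent, and each ranges over a set of $L_2$ diameter at most $Cn^{-1/2}$. Applying the two cases of Proposition~\ref{pr:conc} in turn, we get
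\begin{equation}\label{dev1}
\P\bigl(e_A\le(1-\delta)\sqrt{\varrho_A}\bigr)\le C\exp(-\delta^2n\varrho_A/C).
\end{equation}

Next, $|\beta_l|\le\delta$, and $\beta_l$ is determined by $S$ and $\cF_{\iota_l}$. Successive conditioning shows that the vector $(\beta_l\zeta_l/\delta)_l$ satisfies the hypothesis of Proposition~\ref{pr:hkz}. The map $x\mapsto A\sum_lb_lx_l\one_{D_l}$ has squared Hilbert--Schmidt norm $V_A\le\varrho_A$ and squared operator norm at most $1/n$. Taking $t=n\varrho_A$ in that proposition gives
\begin{equation}\label{dev2}
\P\bigl(\|A\eta^1\|^2>5\delta^2\varrho_A\bigr)\le\exp(-n\varrho_A).
\end{equation}

By \eqref{rho}, $n\varrho_A\ge n^{1/3}/C$. Since $\ln\operatorname{card}\cA_n=o(n^{1/3})$, the sum of the probabilities \eqref{dev1} and \eqref{dev2} over $\cA_n$ tends to zero. Together with \eqref{dec} this shows that, with probability tending to one,
\[
\min_{A\in\cA_n}\|AY-S'\|\ge(1-4\delta)\bigl(\Sigma_\lin+o(1)\bigr)^{1/2}n^{-1/3}-2n^{-2/5}.
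\]
So the average risk of any procedure \eqref{sel} is at least $((1-4\delta)^2\Sigma_\lin+o(1))n^{-2/3}$. It remains to let $\delta\to0$. \qed

\subsection{Proof of Corollaries \ref{co:sel} and \ref{co:pin}}

The first two assertions of Corollary~\ref{co:sel} follow from Theorems~\ref{th:up} and~\ref{th:sel} and Proposition~\ref{pr:gap}. For the last one let $0<\alpha<1/2$. Take a zigzag function with slopes $\pm(1-\alpha)L$ and modulus at most $1-\epsilon$, and mollify it so that it changes on a set of measure at most $\alpha$. This gives $S_0\in\Theta_{\epsilon,L}$. By Proposition~\ref{pr:edge},
\[
0<\Phi(S_0)\le CL^{2/3}\alpha^{2/3},\qquad
\Phi_\lin(S_0)\ge\tfrac12\,3^{-4/3}(\epsilon L)^{2/3}\alpha^{1/3}.
\]
The ratio tends to infinity as $\alpha\to0$.

We turn to Corollary~\ref{co:pin}. Let $m^*$ be the maximum of $\int c^3(0,v)\,\nu(\dd v)$ over the probability measures $\nu$ on $[0,1]$ with mean at most $r/L^2$. It is attained, by weak compactness. By \eqref{pinsker} and Proposition~\ref{pr:gap}, $c(0,0)=0$ and $c^3(0,v)<c_{\mathrm P}^3v$ for $0<v\le1$. So $m^*<c_{\mathrm P}^3r/L^2$. From \eqref{upper} and H\"older's inequality we get, uniformly on $W_r$,
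\[
n^{2/3}\cR^*(S_n^*,S)\le L^{2/3}\Bigl(\frac1Q\sum_{i=1}^Q\gamma_i\Bigr)^{2/3}(m^*)^{1/3}+o(1).
\]
The mean of the $\gamma_i$ differs by at most $2L/Q$ from $\int_0^1(1-S^2)\,\dd x\ge\epsilon$. Since $L^{2/3}(m^*)^{1/3}<c_{\mathrm P}r^{1/3}$, the corollary follows. \qed

\appendix
\section{Appendix}

\subsection{Properties of the model \eqref{model}}

\begin{lemma}\label{le:ar}
Let the observations be generated by densities $p_n\in\cP$ and $L$-Lipschitz functions $S_n$ with $|S_n|_*\le1-\epsilon$. Fix $T>0$. Assume that $n^{1/3}h_n$ has a positive finite limit, that $[t_n,t_n+Th_n]\subset[0,1]$, and that $S_n(t_n)\to\theta$. Put $u_k=(x_k-t_n)/h_n$ and $\gamma=1-\theta^2$. Then, jointly for any finite set of bounded piecewise continuous functions $g$ on $[0,T]$,
\begin{align}
\frac1{nh_n}\sum_{0<u_k\le T}g(u_k)y_{k-1}^2&\ \longrightarrow\ \frac1\gamma\int_0^Tg\,\dd u
\quad\text{in probability},\label{lln}\\
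\frac1{\sqrt{nh_n}}\sum_{0<u_k\le T}g(u_k)y_{k-1}\xi_k&\ \Longrightarrow\
\frac1{\sqrt\gamma}\int_0^Tg\,\dd w .\label{clt}
\end{align}
Moreover, let $\wh\theta$ be the least squares estimator \eqref{ls} over the indices for which $u_k$ lies in a fixed subinterval of $(0,T]$ of positive length, projected onto $[-1,1]$. Then
\begin{equation}\label{fourth}
\E\bigl(\wh\theta-S_n(t_n)\bigr)^4\le Cn^{-4/3}.
\end{equation}
\end{lemma}

\begin{proof}
Write $|\cdot|_q$ for the norm in $L_q(\P)$, $q\ge2$, and put $\theta_n=S_n(t_n)$. By the definition of $\cP$, $|\xi_k|_q\le C_q\sqrt\varsigma$. So $|y_k|_q\le|y_0|+|\xi_1|_q/\epsilon\le C_q\sqrt\varsigma$.

Let $k_0<k\le k_0+j$ be the indices of a fixed subinterval, so that $j\asymp n^{2/3}$, and put $H=\sum y_{k-1}^2$. Squaring \eqref{model} and summing, we get
\begin{align*}
(1-\theta_n^2)H-j={}&y_{k_0}^2-y_{k_0+j}^2+\sum\bigl(S_n^2(x_k)-\theta_n^2\bigr)y_{k-1}^2\\
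&+\sum\bigl(2S_n(x_k)y_{k-1}\xi_k+\xi_k^2-1\bigr).
\end{align*}
In the first sum $|S_n^2(x_k)-\theta_n^2|\le Cn^{-1/3}$. The second sum is a martingale. By the inequalities of Burkholder \cite[Theorem 2.10]{HH} and Minkowski, its norm is at most $C_q\varsigma\sqrt j$. Hence
\begin{equation}\label{H}
\bigl|(1-\theta_n^2)H/j-1\bigr|_q\le C_q\varsigma n^{-1/3}\le C_qn^{-4/21}.
\end{equation}
This gives \eqref{lln} for step functions. The general case follows by bounding $g$ above and below by step functions.

The left-hand side of \eqref{clt} is a martingale. By \eqref{lln} its conditional variance tends to $\|g\|^2/\gamma$. The sum of the fourth moments of its increments is at most $C\varsigma^4n^{-2/3}$, which tends to zero. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives \eqref{clt}, and linearity in $g$ gives the joint convergence.

Finally, put $\mathcal M=\sum y_{k-1}\xi_k$. Rosenthal's inequality \cite[Theorem 2.12]{HH} and \eqref{H} give $\E\mathcal M^4\le C(\E H^2+j\varsigma^4)\le Cj^2$. On the event $\{H\ge j/2\}$ we have $|\wh\theta-\theta_n|\le Cn^{-1/3}+2|\mathcal M|/j$. On its complement $|\wh\theta-\theta_n|\le2$, and by \eqref{H} with $q=7$ the complement has probability at most $Cn^{-4/3}$. This proves \eqref{fourth}.
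\end{proof}

\subsection{Concentration inequalities}

\begin{proposition}\label{pr:conc}
Let $\phi\ge0$ be a random variable of one of the following two kinds:
\begin{itemize}
\item[(i)] a $D$-Lipschitz function of a standard Gaussian vector;
\item[(ii)] a convex $1$-Lipschitz function, on an orthogonal sum of Hilbert spaces, of independent components, each taking values in a finite set of diameter at most $D$.
\end{itemize}
Then, with an absolute constant $C$,
\[
\P\bigl(\phi\le(\E\phi^2)^{1/2}-x\bigr)\le C\exp\bigl(-x^2/(CD^2)\bigr),\qquad x>0 .
\]
\end{proposition}

\begin{proof}
In both cases a median $m$ of $\phi$ satisfies $\P(|\phi-m|>x)\le4e^{-x^2/(4D^2)}$. In case (i) this is the Gaussian concentration inequality. In case (ii) it follows from Talagrand's inequality $\P(E)\P(d_c(\cdot,E)\ge x)\le e^{-x^2/4}$ for the convex distance $d_c$ on a product space \cite[Theorem 4.1.1]{Ta}. Indeed, the Hilbert distance from a point to the convex hull of $E$ is at most $D\,d_c(\cdot,E)$. Integrating the tail gives $(\E\phi^2)^{1/2}\le m+4D$, and the assertion follows.
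\end{proof}

The next bound is the main theorem of \cite{HKZ}, with its middle term estimated by the inequality $2ab\le a^2+b^2$.

\begin{proposition}\label{pr:hkz}
Let a random vector $X$ satisfy $\E e^{\langle a,X\rangle}\le e^{|a|^2/2}$ for all $a$. Then, for any matrix $G$ and any $t>0$,
\[
\P\bigl(|GX|^2>2\|G\|_{\mathrm{HS}}^2+3t\|G\|_{\mathrm{op}}^2\bigr)\le e^{-t}.
\]
\end{proposition}

\subsection{Risk of isotonic regression}

The following bound is due to Zhang \cite{Zh02}.

\begin{proposition}\label{pr:iso}
Let $a_1\le\dots\le a_N$ be observed with independent $\mathcal N(0,\sigma^2)$ errors, and let $\wh a$ be the isotonic least squares estimator. Then, with an absolute constant $C$,
\[
\frac1N\,\E|\wh a-a|^2\le C\Bigl(\frac{\sigma^2(a_N-a_1)}{N}\Bigr)^{2/3}
+C\,\frac{\sigma^2\ln(eN)}{N}.
\]
\end{proposition}

\end{document}
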